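# Truthful Multi-Class Calibration Errors with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration error is truthful if no misreport has smaller expected error than the true conditional probabilities. Lu, Wu, Hartline and Hu (2025) showed that squared binned errors are truthful for every $d$-dimensional linear property of the label distribution. Their completeness and soundness guarantee is asymptotic and covers only $d=1$.

For every $d$, we construct a strictly truthful error that converges to the smooth calibration error. It separates calibrated predictors from $\varepsilon$-miscalibrated ones with $O_d(\varepsilon^{-\max\{2,\,2d/3\}})$ samples, and no test, truthful or not, does better by more than a constant factor. In particular, the sample complexity of testing full $k$-class calibration is $\Theta_k(\varepsilon^{-\max\{2,\,2(k-1)/3\}})$, and requiring truthfulness does not increase it. Squared binned errors need $\Omega(\varepsilon^{-d})$ samples under every binning rule.

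The construction has two parts. The first is a family of truthful errors of degree four in the residuals, which attains the optimal rate in nearly linear time. The second is a correction that makes any weighted calibration error exactly truthful. For binned ECE and the smooth calibration error, this correction vanishes uniformly as the sample grows.

## 1 Introduction

A classifier is calibrated if, among the inputs on which it outputs the probability vector $p$, the label has distribution $p$. In practice this is checked by computing a calibration error on a finite sample. Such an error should expose a miscalibrated predictor from as few samples as possible. It should also be *truthful* (Haghtalab et al., 2024): a predictor that knows the true probabilities should gain nothing by reporting other ones.

For binary labels, Hartline, Hu and Wu (2025) meet both requirements. Lu et al. (2025) extend truthfulness to all $d$-dimensional linear properties, which include $k$-class prediction with $d=k-1$. Their error adds the residuals within each bin and sums the squared norms of these totals. They state completeness and soundness for $d=1$, without a rate. In higher dimensions the two requirements pull against each other, as the next example illustrates.

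**Example 1.1 (Debiasing destroys truthfulness).** Suppose a predictor spreads its reports evenly over $m\gg n$ bins and has a constant bias in each. Let $\xi_i$ be the residual of sample $i$. Up to scaling, the squared binned error is
$$\sum_i\|\xi_i\|^2+\sum_{i\ne l\text{ in one bin}}\langle\xi_i,\xi_l\rangle .$$
The evidence of miscalibration lies in the second sum, whose mean has order $n^2/m\ll n$. The first sum hides this evidence, because it varies by order $n$ from one calibrated predictor to another. The usual statistical remedy is to delete the first sum. But then a predictor can misreport by $+\delta$ and $-\delta$ on two samples that share a bin, and obtain $\mathbf E\langle\xi_1,\xi_2\rangle=-\delta^2$. The truthful report obtains $0$.

We show that this conflict comes from the quadratic form of the existing errors, and that it can be removed. Our main result, Theorem 3.1, gives for every linear property a single error that is strictly truthful, converges to the smooth calibration error, and detects miscalibration of order
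$$\varepsilon_n:=n^{-\min\{1/2,\;3/(2d)\}}.$$

Our first contribution is a new way to obtain truthfulness. We *square the debiased statistic* and then cancel the part of its variance that the predictor can influence. The result is truthful for every choice of pair weights that obeys one norm bound. In particular, a bin can be weighted according to the number of samples it contains, which in general breaks the truthfulness of squared binned errors. Averaging over dyadic bins gives an error that has no tuning parameter, takes $O(d^2n\log n)$ time, and attains the rate $\varepsilon_n$.

Our second contribution is a truthful correction for every weighted calibration error. This class contains the usual $\ell_1$ binned ECE, the confidence ECE and the smooth calibration error. The corrected error is exactly truthful, and on every sample it differs from the original by roughly the sampling noise. This gives something new even for binary labels, where the truthful error of Hartline et al. (2025) is only quadratically related to the smooth calibration error.

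Our third contribution is a pair of lower bounds. No test improves on the rate $\varepsilon_n$. Moreover, no squared binned error improves on $n^{-1/d}$, whatever its binning rule. For every $d\ge3$ we therefore reduce the sample complexity from at least $\varepsilon^{-d}$ to the optimal $\varepsilon^{-2d/3}$. For example, four classes can be tested at the same rate $\varepsilon^{-2}$ as two.

### 1.1 Related Work

**Truthful calibration measures.** Haghtalab et al. (2024) and Qiao and Zhao (2025) study approximate truthfulness in sequential prediction. In the batch setting, the exactly truthful errors of Hartline et al. (2025) and Lu et al. (2025) rest on the additivity of variance across bins. Gokul et al. (2026) prove that exact truthfulness is incompatible with completeness and soundness in the sequential setting. They also make a base measure *approximately* truthful by truncating it at its noise level and adding a small squared loss. Our correction uses both of these steps. To reach exact truthfulness in the batch setting, we also make the truncated error affine in each residual and remove its constant and linear terms.

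**Testing calibration.** The smooth calibration error is due to Kakade and Foster (2008), and the distance to calibration to Błasiok et al. (2023). For binary labels, Hu et al. (2024) and Hartline et al. (2025) test them with $O(\varepsilon^{-2})$ samples. Gopalan, Hu and Rothblum (2024) show that the multiclass problem needs a number of samples exponential in $k$. To our knowledge, its exact exponent in $\varepsilon$ had not been determined.

Debiased pair statistics appear in Kumar et al. (2019), Widmann et al. (2019) and Lee et al. (2023). The last paper gives optimal tests for ECE when the calibration curve is Hölder smooth, whereas we assume no smoothness. Plug-in kernel errors with a constant diagonal are truthful by the variance argument above, and they can be sound in every dimension. Our $n^{-1/d}$ lower bound applies to them too.

**Closeness testing.** The statistical side of our analysis borrows from distribution testing. Our bin weights and their moment bounds are modeled on the tester of Chan et al. (2014). Do Ba et al. (2011) use dyadic grids and obtain the exponent $2d/3$ for closeness testing in earth mover's distance. Our general lower bound adapts their grid embedding. Incentives play no role in these papers.

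## 2 Preliminaries

The outcome space $\mathcal Y$ is finite, $\|\cdot\|$ is the Euclidean norm, and $n\ge2$.

**Linear properties.** A map $\phi:\mathcal Y\to\mathbb R^d$ defines the property $P\mapsto\mathbf E_{y\sim P}[\phi(y)]$. Reports lie in $\mathcal R=\operatorname{conv}\phi(\mathcal Y)$. After passing to the affine hull, rescaling and translating, we may assume that $\mathcal R\subseteq[0,1]^d$ has diameter $1$ and nonempty interior. Full $k$-class calibration corresponds to $\phi(y)=e_y/\sqrt2$, whose affine hull has dimension $d=k-1$.

For reports $u_{1:n}$ and outcomes $y_{1:n}$, write
$$\xi_i=u_i-\phi(y_i),\qquad Q=\frac1n\sum_i\|\xi_i\|^2 .$$
Note that $\|\xi_i\|\le1$. We identify a predictor with the joint law $D$ of its report and the outcome. It is *calibrated* if $\mathbf E_D[\phi(y)\mid u]=u$ almost surely.

**Truthfulness.** Let $y_i\sim P_i$ independently, and let $\mu_i=\mathbf E[\phi(y_i)]$. For fixed reports $u_{1:n}$, put
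$$\Delta=\frac1n\sum_i\|u_i-\mu_i\|^2,\qquad V=\frac1n\sum_i\mathbf E\|\phi(y_i)-\mu_i\|^2 .$$

**Definition 2.1.** For $\lambda>0$, an error $\mathrm{Cal}:\mathcal R^n\times\mathcal Y^n\to[0,\infty)$ is *$\lambda$-strongly truthful* if, for all $P_{1:n}$ and $u_{1:n}$,
$$\mathbf E[\mathrm{Cal}(u_{1:n};y_{1:n})]\ge\lambda(\Delta+2V),$$
with equality when $u_{1:n}=\mu_{1:n}$.

Since $V$ does not depend on the reports, the truth is then the unique minimizer of the expected error. When errors are added or scaled, so are their parameters $\lambda$. Conditioning on the reports shows that, for i.i.d. samples from a calibrated $D$,
$$\mathbf E[\mathrm{Cal}]=2\lambda\,\mathbf E_D\|u-\phi(y)\|^2\le2\lambda. \tag{1}$$
So a strongly truthful error ranks calibrated predictors by their squared loss. In particular it respects Blackwell dominance, as the errors of Lu et al. (2025) do.

**Completeness and soundness.** A sequence of errors is *complete* if its expectation tends to $0$ for every calibrated $D$. It is *sound* if its expectation has a positive lower limit for every other $D$. We quantify miscalibration by the smooth calibration error
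$$\mathrm{smCE}(D)=\sup_{w\in\mathrm{Lip}}\mathbf E_D\langle w(u),u-\phi(y)\rangle ,$$
where $\mathrm{Lip}$ is the set of $1$-Lipschitz maps from $\mathcal R$ to the unit ball of $\mathbb R^d$. Lipschitz functions determine finite signed measures, so $\mathrm{smCE}(D)=0$ exactly when $D$ is calibrated. The following finite-sample notion is a version of the validity of Hartline et al. (2025).

**Definition 2.2.** A test on $n$ i.i.d. samples *detects $\varepsilon$* if it rejects every calibrated $D$ with probability at most $1/4$, and rejects every $D$ with $\mathrm{smCE}(D)\ge\varepsilon$ with probability at least $3/4$. An error $\mathrm{Cal}$ detects $\varepsilon$ if, for some number $T$, the test that rejects when $\mathrm{Cal}>T$ does.

**Binning.** A binning rule $\mathsf B$ partitions $[n]$ as a function of the reports. The error of Lu et al. (2025) is
$$\mathrm{LinCE}_{\mathsf B}=\frac1{n^2}\sum_{B\in\mathsf B(u_{1:n})}\Big\|\sum_{i\in B}\xi_i\Big\|^2 .$$
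We write $\mathcal C_0,\mathcal C_1,\dots$ for the nested dyadic partitions of $[0,1]^d$. Thus $\mathcal C_j$ consists of $m_j=2^{jd}$ cubes of side $2^{-j}$.

## 3 Truthful Calibration Measures

**Theorem 3.1 (Main theorem).** For every $d$-dimensional linear property and every $n\ge2$, there is an error $\mathrm{Cal}^\star_n$ with the following properties.

1. It is $2n^{-3}$-strongly truthful.
2. For every $D$,
$$\mathbf E\,\big|\mathrm{Cal}^\star_n-\mathrm{smCE}(D)\big|=O\big(d^{3/2}\,n^{-1/\max\{d,2\}}\log n\big),$$
with an absolute implied constant. In particular, the sequence is complete and sound.
3. It detects $402\sqrt d\,\varepsilon_n$.

Theorem 4.1 shows that the rate in part 3 is optimal. The error is the sum of two components, which we construct in turn. All proofs for this section are in Appendix B.

### 3.1 Truthful Errors from Pairs of Samples

**Definition 3.2 (Pair error).** A *pair weighting* maps the reports to a symmetric $n\times n$ matrix $A=(a_{il})$ with zero diagonal such that $\sum_l a_{il}^2\le1/n$ for every $i$. Define
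$$Z_A=\sum_{i<l}a_{il}\langle\xi_i,\xi_l\rangle,\qquad S_A=\sum_{i<l}a_{il}^2\langle\xi_i,\xi_l\rangle^2,\qquad \mathrm{PairCE}_A=Z_A^2-S_A+2Q .$$

Squaring $Z_A$ removes the gain from making its mean negative, which was the deviation in Example 1.1. However, $\mathbf E[Z_A^2]$ contains a variance term that depends on $A$, and hence on the reports. Subtracting $S_A$ cancels this term exactly at the truth. The norm bound limits what a misreport can gain from the subtraction to $\Delta$, and the term $2Q$ charges $2\Delta$.

**Theorem 3.3 (Truthfulness of pair errors).** For every pair weighting, $\mathrm{PairCE}_A$ is $1$-strongly truthful, and $Z_A^2\le\mathrm{PairCE}_A\le Z_A^2+2$.

We now choose the weights. Let $L=\lfloor\log_2(1/\varepsilon_n)\rfloor$. For $0\le j\le L$, let $s_j=\min\{m_j,n\}$, and let $N_c$ be the number of reports in the cube $c\in\mathcal C_j$. For $i\neq l$, the matrix $A_j$ has entry
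$$a_{il}=\frac1{\sqrt{s_j}\,(N_c+n/s_j)}\quad\text{if }u_i,u_l\in c\text{ for some }c\in\mathcal C_j,$$
and all its other entries are zero. This is a pair weighting, since the squared norm of a row is
$$\frac{N_c-1}{s_j(N_c+n/s_j)^2}\le\frac1{s_j(N_c+n/s_j)}\le\frac1n .$$

Set $\gamma_j=\max\{2^{-j/4},2^{(j-L)/2}\}$ and $\theta_j=\gamma_j/\sum_{r=0}^L\gamma_r$. The *multiscale error* is
$$\mathrm{MultiCE}=\sum_{j=0}^L\theta_j\,\mathrm{PairCE}_{A_j}.$$
The weights $\theta_j$ decay geometrically away from both the coarsest and the finest scale. This is what avoids a logarithmic loss in the rate.

**Theorem 3.4 (Optimal rate in nearly linear time).** The error $\mathrm{MultiCE}$ is $1$-strongly truthful and can be computed with $O(d^2n\log n)$ arithmetic operations. It detects $402\sqrt d\,\varepsilon_n$ with threshold $T=16$. Moreover, for every $D$,
$$\mathbf E\big[\varepsilon_n^4\,\mathrm{MultiCE}\big]\ge\left(\frac{(\mathrm{smCE}(D)-2\sqrt d\,\varepsilon_n)_+}{80\sqrt d}\right)^{4}.$$

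Together with (1), this shows that $\varepsilon_n^4\,\mathrm{MultiCE}$ is by itself complete and sound in every dimension. The second component is needed only to make the value of the error converge to $\mathrm{smCE}(D)$.

### 3.2 A Truthful Correction for Weighted Calibration Errors

The following class is an empirical form of the weighted calibration errors of Gopalan et al. (2022).

**Definition 3.5 (Weighted error).** For each $u=u_{1:n}$, let $W(u)$ be a nonempty set of $n$-tuples of vectors in the unit ball of $\mathbb R^d$. Define the seminorm
$$|z|_u=\sup_{w\in W(u)}\Big|\frac1n\sum_i\langle w_i,z_i\rangle\Big|,\qquad z\in(\mathbb R^d)^n .$$
The *weighted error* is $\mathrm{WCE}=|\xi|_u$. Its *noise level* $\alpha$ is the supremum of $\mathbf E|\eta|_u$ over all $u$ and all independent mean-zero vectors $\eta_1,\dots,\eta_n$ of norm at most $1$.

For example, the binned ECE $\frac1n\sum_B\|\sum_{i\in B}\xi_i\|$ with at most $m$ bins has $\alpha\le\sqrt{m/n}$, since a bin $B$ contributes at most $\sqrt{|B|}/n$. The same bound holds for its $\ell_1$ version and for the binned confidence ECE, once their weights are scaled into the unit ball. Taking $W(u)=\{(w(u_i))_{i}:w\in\mathrm{Lip}\}$ gives the empirical smooth calibration error.

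Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let $t_n=\sqrt{2\ln(2dn^4)/n}$. Define
$$g_u(\zeta)=2d\,\big(|\zeta|_u-\alpha-t_n\big)_+,$$
$$\Phi_u(x)=\mathbf E_\zeta\Big[g_u(\zeta)\Big(\prod_i\big(1+\tfrac12\langle\zeta_i,x_i\rangle\big)-1-\tfrac12\sum_i\langle\zeta_i,x_i\rangle\Big)\Big],$$
$$\mathrm{WCE}^{\rm corr}=\Phi_u(\xi)+2n^{-3}Q .$$
The product is the density of a random rounding of the $x_i$ to signed basis vectors, in the manner of randomized response. It makes $\Phi_u$ affine in each residual. The subtracted terms are its constant and linear parts. They are tiny, because $g_u$ is almost always zero under the uniform law.

**Theorem 3.6 (Truthful correction).** For every weighted error, $\mathrm{WCE}^{\rm corr}$ is $n^{-3}$-strongly truthful. For all reports and outcomes,
$$\big|\mathrm{WCE}^{\rm corr}-\mathrm{WCE}\big|\le3d\,(\alpha+t_n).$$

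Thus, for fixed $d$, the ordinary binned ECE with $o(n)$ bins is uniformly within $o(1)$ of a strictly truthful error.

The error in Theorem 3.1 is
$$\mathrm{Cal}^\star_n=\mathrm{WCE}^{\rm corr}+n^{-3}\,\mathrm{MultiCE},$$
where $\mathrm{WCE}$ is the empirical smooth calibration error.

## 4 Optimality of the Constructed Errors

The proofs for this section are in Appendix C.

### 4.1 Arbitrary Tests

**Theorem 4.1 (Lower bound for all tests).** For every linear property there is a constant $c_\phi>0$ such that, for every $n$, no test detects $c_\phi\,\varepsilon_n$. This includes randomized tests.

For full multiclass calibration, the same rate holds for the *lower distance to calibration* $\mathrm{dCE}(D)$. This is the infimum of $\mathbf E\|u-v\|$ over joint laws of $(u,v,y)$ in which $(u,y)\sim D$ and $(v,y)$ is calibrated.

**Corollary 4.2 (Full multiclass calibration).** Fix $k\ge2$. As $\varepsilon\to0$, the number of samples needed to distinguish calibrated $k$-class predictors from those with $\mathrm{dCE}\ge\varepsilon$ is $\Theta_k(\varepsilon^{-\max\{2,\,2(k-1)/3\}})$. Thresholding either of the strictly truthful errors $\mathrm{MultiCE}$ and $\mathrm{Cal}_n^\star$ attains this bound.

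### 4.2 Squared Binned Errors

Call an error *quadratic* if it is a positive constant times
$$\sum_{i,l}K_{il}\langle\xi_i,\xi_l\rangle,$$
where $K=K(u_{1:n})$ is positive semidefinite with unit diagonal. Taking $K_{il}$ to indicate that $i$ and $l$ share a bin gives $\mathrm{LinCE}_{\mathsf B}$. The class also contains averages over random binnings, as in Hartline et al. (2025), and plug-in errors for scalar kernels with a constant diagonal.

**Theorem 4.3 (Lower bound for quadratic errors).** For every linear property there is a constant $c'_\phi>0$ such that, for every $n$, no quadratic error detects $c'_\phi\,n^{-1/d}$.

For $d\ge3$, therefore, no choice of bins in the construction of Lu et al. (2025) reaches the rate of Theorem 3.1.

## Appendix A. Limitations

Our rates are optimal in $n$ for each fixed property. We have not matched the constants as functions of $d$. The exponent grows with $d$, so full calibration remains impractical to test when there are many classes.

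The detection guarantee has exact calibration as its null hypothesis. For predictors that are only nearly calibrated, we offer the slower estimation bound in Theorem 3.1(2), which we do not claim to be optimal.

The error $\mathrm{MultiCE}$ is fast to compute, but $\Phi_u$ is an average of $(2d)^n$ terms. Its definition yields an unbiased estimate from two evaluations of $|\cdot|_u$, one at a rounding of $\xi$ and one at a uniform $\zeta$. Using this estimate keeps all expectations, and hence truthfulness, but not the pointwise bounds. The incentive margin guaranteed for the corrected error is only $n^{-3}\Delta$. All results concern the batch setting, and we report no experiments.

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.3

We start with an identity. Fix $A$, and let $\xi_1,\dots,\xi_n$ be independent with $\|\xi_i\|\le1$. Write $\xi_i=b_i+\eta_i$ with $b_i=\mathbf E\xi_i$. Then $\|b_i\|\le1$, $\mathbf E\|\eta_i\|^2\le1$, and
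$$Z_A=\sum_{i<l}a_{il}\langle b_i,b_l\rangle+\sum_i\Big\langle\eta_i,\sum_la_{il}b_l\Big\rangle+\sum_{i<l}a_{il}\langle\eta_i,\eta_l\rangle .$$
The random summands have mean zero. They are pairwise uncorrelated, because the product of two distinct ones is linear in some $\eta_i$. Hence
$$\operatorname{Var}Z_A=\sum_i\mathbf E\Big\langle\eta_i,\sum_la_{il}b_l\Big\rangle^2+H,\qquad H:=\sum_{i<l}a_{il}^2\,\mathbf E\langle\eta_i,\eta_l\rangle^2 . \tag{2}$$

Now fix the reports, so that $A$ is fixed and $b_i=u_i-\mu_i$. By (2), $\mathbf EZ_A^2\ge H$. The same orthogonality gives, for $i\ne l$,
$$\mathbf E\langle\xi_i,\xi_l\rangle^2=\mathbf E\langle b_i,\xi_l\rangle^2+\mathbf E\langle\eta_i,b_l\rangle^2+\mathbf E\langle\eta_i,\eta_l\rangle^2\le\|b_i\|^2+\|b_l\|^2+\mathbf E\langle\eta_i,\eta_l\rangle^2 .$$
Therefore
$$\mathbf ES_A\le H+\sum_i\|b_i\|^2\sum_la_{il}^2\le H+\Delta .$$
Since $\mathbf EQ=\Delta+V$, we conclude that
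$$\mathbf E[\mathrm{PairCE}_A]\ge H-(H+\Delta)+2(\Delta+V)=\Delta+2V .$$
If every $b_i$ is zero, then $\mathbf EZ_A^2=\mathbf ES_A=H$, and equality holds.

Finally, $\langle\xi_i,\xi_l\rangle^2\le\frac12(\|\xi_i\|^2+\|\xi_l\|^2)$ gives $0\le S_A\le Q/2$. As $Q\le1$, this proves the pointwise bounds, and with them nonnegativity. ∎

### B.2 Proof of Theorem 3.4

For a random pair $(u,\xi)$ with $u\in\mathcal R$ and $\|\xi\|\le1$, define the binned bias at level $j$ by
$$\beta_j=\sum_{c\in\mathcal C_j}\big\|\mathbf E[\xi\,\mathbb I[u\in c]]\big\| .$$

**Lemma B.1 (Chaining).** For every integer $\ell\ge0$ and every $w\in\mathrm{Lip}$,
$$|\mathbf E\langle w(u),\xi\rangle|\le2\sqrt d\sum_{j=0}^\ell2^{-j}\beta_j+\sqrt d\,2^{-\ell}.$$

*Proof.* In each dyadic cube that meets $\mathcal R$, choose a point of $\mathcal R$. Let $w_j(u)$ be the value of $w$ at the point chosen in the level-$j$ cube containing $u$, and let $w_{-1}=0$.

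The function $w_j-w_{j-1}$ is constant on each level-$j$ cube. Its norm is at most $2\sqrt d\,2^{-j}$. For $j\ge1$ this holds because both chosen points lie in one cube of level $j-1$, and for $j=0$ because $\|w\|\le1$. So this function contributes at most $2\sqrt d\,2^{-j}\beta_j$. The remainder $w-w_\ell$ has norm at most $\sqrt d\,2^{-\ell}$. ∎

From now on $(u,y)\sim D$ and $\xi=u-\phi(y)$. Write $Z_j=Z_{A_j}$ and
$$\sigma_j^2=\frac{\sqrt{s_j}\,\max\{m_j,n\}}{n^2}=\max\Big\{\frac{\sqrt{m_j}}n,\frac{m_j}{n^{3/2}}\Big\}.$$

**Lemma B.2 (Moments at one scale).** For $n$ i.i.d. samples from any $D$,
$$\mathbf EZ_j\ge\frac{\beta_j^2}{16\sigma_j^2},\qquad\operatorname{Var}Z_j\le\frac12+4\,\mathbf EZ_j .$$

*Proof.* Drop the index $j$, and let $\tau=n/s\ge1$. For each cube $c$, let $\pi_c=\Pr[u\in c]$ and $b_c=\mathbf E[\xi\mid u\in c]$, with $b_c=0$ if $\pi_c=0$. Then $\beta=\sum_c\pi_c\|b_c\|$. Put $a_c=1/(\sqrt s\,(N_c+\tau))$, and note that $a_c(N_c-1)\le1$.

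Condition on the list of cubes that contain $u_1,\dots,u_n$. This fixes $A$. The residuals remain independent, and a residual in cube $c$ has mean $b_c$. So the conditional mean of $Z$ is
$$M=\frac12\sum_ca_cN_c(N_c-1)\|b_c\|^2=\frac1{\sqrt s}\sum_cf(N_c)\|b_c\|^2,\qquad f(N):=\frac{N(N-1)}{2(N+\tau)} .$$

*The mean.* Let $N'\sim\mathrm{Bin}(n-2,\pi_c)$. Since $N_c\sim\mathrm{Bin}(n,\pi_c)$, Jensen's inequality gives
$$\mathbf Ef(N_c)=\frac{n(n-1)\pi_c^2}2\,\mathbf E\frac1{N'+2+\tau}\ge\frac{n^2\pi_c^2}{4(n\pi_c+3\tau)} .$$
We have $\tau m=\max\{m,n\}$, so $\sum_c(n\pi_c+3\tau)\le4\max\{m,n\}$. By Cauchy–Schwarz,
$$\mathbf EZ=\mathbf EM\ge\frac{n^2}{4\sqrt s}\cdot\frac{\beta^2}{4\max\{m,n\}}=\frac{\beta^2}{16\sigma^2}.$$

*The variance.* By (2), the conditional variance of $Z$ is at most
$$\sum_cN_c\,a_c^2(N_c-1)^2\|b_c\|^2+\sum_{i<l}a_{il}^2\le2M+\frac12 .$$
It remains to bound $\operatorname{Var}M$. For $N\ge1$,
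$$0\le f(N)-f(N-1)\le\frac{N(N-1)-(N-1)(N-2)}{2(N+\tau)}=\frac{N-1}{N+\tau}.$$
Let $M_i$ be $M$ with sample $i$ omitted from the counts, keeping $s$ and $\tau$ unchanged. Then $M_i$ does not depend on sample $i$. If $u_i\in c$, then
$$0\le M-M_i\le a_c(N_c-1)\|b_c\|^2\le1 .$$
Hence $\sum_i(M-M_i)^2\le2M$, and the Efron–Stein inequality gives $\operatorname{Var}M\le2\,\mathbf EM$. The law of total variance completes the proof. ∎

**Lemma B.3 (Balancing the scales).** For $0\le j\le L$, we have $2^{-j}\sigma_j\le\varepsilon_n\gamma_j$. Moreover, $\sum_j\gamma_j<10$.

*Proof.* Let $h=\max\{d,3\}$, $\varepsilon=\varepsilon_n$ and $r=2^j$. Then $n=\varepsilon^{-2h/3}$, $m_j\le r^h$, and $r\varepsilon\le2^{j-L}\le1$. Thus $\sigma_j\le\max\{r^{h/4}\varepsilon^{h/3},(r\varepsilon)^{h/2}\}$, and
$$\frac{\sigma_j}{r\varepsilon}\le\max\big\{r^{-h/12}(r\varepsilon)^{h/3-1},\,(r\varepsilon)^{h/2-1}\big\}\le\max\big\{r^{-1/4},(r\varepsilon)^{1/2}\big\}\le\gamma_j .$$
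Also $\sum_j\gamma_j\le(1-2^{-1/4})^{-1}+(1-2^{-1/2})^{-1}<10$. ∎

*Proof of Theorem 3.4.* Strong truthfulness follows from Theorem 3.3, since $\sum_j\theta_j=1$.

Let $\bar Z=\sum_j\theta_jZ_j$ and $\nu=\mathbf E\bar Z$. Convexity of the square, Theorem 3.3 and Lemma B.2 give
$$\mathrm{MultiCE}\ge\bar Z^2,\qquad\operatorname{Var}\bar Z\le\frac12+4\nu,\qquad\nu\ge\frac1{16}\Big(\sum_j\theta_j\frac{\beta_j}{\sigma_j}\Big)^2 .$$
Apply Lemma B.1 with $\ell=L$, and use $2^{-L}<2\varepsilon_n$ and Lemma B.3. This gives
$$\mathrm{smCE}(D)\le2\sqrt d\,\varepsilon_n\Big(\sum_j\gamma_j\frac{\beta_j}{\sigma_j}+1\Big)\le2\sqrt d\,\varepsilon_n\big(40\sqrt\nu+1\big). \tag{3}$$
Since $\mathbf E[\mathrm{MultiCE}]\ge\nu^2$, rearranging (3) gives the stated bound on the expectation.

If $D$ is calibrated, then (1) and Markov's inequality give $\Pr[\mathrm{MultiCE}>16]\le1/8$. If $\mathrm{smCE}(D)\ge402\sqrt d\,\varepsilon_n$, then (3) gives $\nu\ge25$. By Chebyshev's inequality,
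$$\Pr[\mathrm{MultiCE}\le16]\le\Pr[\bar Z\le4]\le\frac{1/2+4\nu}{(\nu-4)^2}\le\frac{100.5}{441}<\frac14 .$$

For the running time, the occupied cubes at one level are obtained from those at the previous level by $d$ rounds of splitting, in time $O(dn)$. Within a cube the weight is constant, and
$$2\sum_{i<l}\langle\xi_i,\xi_l\rangle=\Big\|\sum_i\xi_i\Big\|^2-\sum_i\|\xi_i\|^2,\qquad2\sum_{i<l}\langle\xi_i,\xi_l\rangle^2=\Big\|\sum_i\xi_i\xi_i^{\top}\Big\|_F^2-\sum_i\|\xi_i\|^4 .$$
So each of the $O(\log n)$ levels costs $O(d^2n)$. ∎

### B.3 Proof of Theorem 3.6

Fix $u$. We have $|\zeta|_u\le1$ and $\mathbf E|\zeta|_u\le\alpha$. Changing one $\zeta_i$ changes $|\zeta|_u$ by at most $2/n$. McDiarmid's inequality therefore gives
$$\mathbf E\,g_u(\zeta)\le2d\,\Pr\big[|\zeta|_u>\alpha+t_n\big]\le2d\,e^{-nt_n^2/2}=n^{-4}. \tag{4}$$

*Truthfulness.* For $|r|\le1/2$ we have $\ln(1+r)\ge r-r^2$. So for $r_1,\dots,r_n\in[-1/2,1/2]$,
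$$\prod_i(1+r_i)\ge\exp\Big(\sum_ir_i-\sum_ir_i^2\Big)\ge1+\sum_ir_i-\sum_ir_i^2 .$$
Take $r_i=\frac12\langle\zeta_i,x_i\rangle$, where $\|x_i\|\le1$. Since $g_u\ge0$, (4) yields
$$\Phi_u(x)\ge-n^{-4}\sum_i\|x_i\|^2 . \tag{5}$$
With $x=\xi$, this shows that $\mathrm{WCE}^{\rm corr}\ge n^{-3}Q\ge0$.

The function $\Phi_u$ is affine in each $x_i$ separately, and the residuals are independent. Hence $\mathbf E\,\Phi_u(\xi)=\Phi_u(b)$, where $b_i=u_i-\mu_i$. By (5),
$$\mathbf E[\mathrm{WCE}^{\rm corr}]=\Phi_u(b)+2n^{-3}(\Delta+V)\ge n^{-3}(\Delta+2V).$$
Equality holds at $b=0$, because $\Phi_u(0)=0$.

*Approximation.* Now fix the outcomes as well. Let $\tilde{\mathbf E}$ denote expectation when the $\zeta_i$ are independent and $\zeta_i$ has probability mass function $\frac1{2d}(1+\frac12\langle\zeta_i,\xi_i\rangle)$. Under this law, $z_i=2d\,\zeta_i$ has mean $\xi_i$, and $\|z_i-\xi_i\|\le3d$. Put
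$$G=\tilde{\mathbf E}\,g_u(\zeta)=\tilde{\mathbf E}\,\big(|z|_u-2d(\alpha+t_n)\big)_+ .$$
By Jensen's inequality, $G\ge|\xi|_u-2d(\alpha+t_n)$. By the triangle inequality and the definition of $\alpha$,
$$G\le|\xi|_u+\tilde{\mathbf E}\,|z-\xi|_u\le|\xi|_u+3d\alpha .$$
The product term in $\Phi_u(\xi)$ contributes exactly $G$. So (4) gives
$$|\mathrm{WCE}^{\rm corr}-G|\le n^{-4}(1+n/2)+2n^{-3}\le3n^{-3}\le t_n .$$
Combining these three bounds proves the theorem. ∎

### B.4 Proof of Theorem 3.1

Both summands of $\mathrm{Cal}_n^\star$ are $n^{-3}$-strongly truthful, which proves part 1.

For part 3, use the threshold $16n^{-3}$. If $D$ is calibrated, then $\mathbf E[\mathrm{Cal}_n^\star]\le4n^{-3}$ by (1), so the threshold is exceeded with probability at most $1/4$. If $\mathrm{smCE}(D)\ge402\sqrt d\,\varepsilon_n$, it is exceeded with probability at least $3/4$, by Theorem 3.4 and the bound $\mathrm{Cal}_n^\star\ge n^{-3}\mathrm{MultiCE}$.

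For part 2, we first bound the noise level of the empirical smooth calibration error. Let $h=\max\{d,2\}$ and $\ell=\lfloor(\log_2n)/h\rfloor$. Take $u$ and $\eta$ as in Definition 3.5, and apply Lemma B.1 to the uniform distribution on the pairs $(u_i,\eta_i)$. Its binned biases satisfy
$$\mathbf E\beta_j\le\frac1n\sum_{c\in\mathcal C_j}\sqrt{N_c}\le\sqrt{m_j/n}.$$
For $j\le\ell$ we have $2^{-j}\sqrt{m_j/n}\le2^{j(h/2-1)}n^{-1/2}\le n^{-1/h}$. Also $2^{-\ell}\le2n^{-1/h}$. Hence
$$\alpha\le2\sqrt d\,(\ell+2)\,n^{-1/h}.$$

Next, let $\omega_1,\dots,\omega_n$ be independent uniform signs. Symmetrization gives
$$\mathbf E\,|\mathrm{WCE}-\mathrm{smCE}(D)|\le2\,\mathbf E\,\big|(\omega_i\xi_i)_{i}\big|_u\le2\alpha,$$
where the last step conditions on the sample.

Finally, $|Z_j|\le\frac12\sum_ca_cN_c(N_c-1)\le n/2$. So $\mathrm{MultiCE}\le n^2/4+2\le n^2$ by Theorem 3.3. With Theorem 3.6, we obtain
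$$\mathbf E\,|\mathrm{Cal}_n^\star-\mathrm{smCE}(D)|\le3d(\alpha+t_n)+2\alpha+\frac1n=O\big(d^{3/2}n^{-1/h}\log n\big).\qquad∎$$

## Appendix C. Proofs for Section 4

Since $\mathcal R$ has an interior point, there are $\rho\in(0,1]$ and an axis-parallel cube of side $\rho$ such that $v\pm\rho e_1\in\mathcal R$ for every $v$ in the cube. For an integer $q\ge1$, let $G_q$ be a grid of $q^d$ points in this cube with spacing $\rho/q$. For $v$ in the cube and $\omega\in\{\pm1\}$, fix an outcome distribution $P_{v,\omega}$ with property value $v-\omega\rho e_1$. The report $v$ then has mean residual $\omega\rho e_1$ under $P_{v,\omega}$.

Suppose that $\xi=0$ whenever $u\notin G_q$, and that $\mathbf E_D[\xi\,\mathbb I[u=v]]=r_ve_1$ for each $v\in G_q$. Then
$$\mathrm{smCE}(D)\ge\frac\rho{2q}\sum_{v\in G_q}|r_v| . \tag{6}$$
Indeed, $v\mapsto\frac\rho{2q}\operatorname{sign}(r_v)$ is $1$-Lipschitz on the grid. It extends to a $1$-Lipschitz function $f:\mathcal R\to[-1,1]$, and we take $w=fe_1$.

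### C.1 Proof of Theorem 4.1

*The case $d\le3$.* Fix $v$ in the cube. Under $D_\delta$, the report is always $v$. The outcome is drawn from $P_{v,\omega}$, where $\omega$ is a fresh sign with mean $\delta\ge0$. Then $D_0$ is calibrated, and the constant weight $e_1$ shows that $\mathrm{smCE}(D_\delta)\ge\rho\delta$.

The $\chi^2$-divergence of $n$ signs with mean $\delta$ from $n$ fair signs is $(1+\delta^2)^n-1$. For $\delta=1/(2\sqrt n)$, the two samples are therefore at total variation distance at most $\frac12\sqrt{e^{1/4}-1}<\frac12$. So no test detects $\rho/(2\sqrt n)=\rho\varepsilon_n/2$.

*The case $d>3$.* We use the following case of Theorem 1 of Chan et al. (2014), which builds on Valiant (2011).

> There are constants $c_0,M_0>0$ such that the following holds for $m\ge M_0$. If an algorithm takes $n$ samples from each of two unknown distributions $p^+,p^-$ on $m$ points, and distinguishes $p^+=p^-$ from $\|p^+-p^-\|_1\ge1/2$ with probability at least $2/3$, then $n\ge c_0m^{2/3}$.

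Let $q$ be the least positive integer with $q^d\ge M_0$ and $c_0q^{2d/3}>n$. Then $q=O(1/\varepsilon_n)$. Given distributions $p^\pm$ on $G_q$, define $D$ by drawing a fair sign $\omega$, then $u\sim p^\omega$, and then $y\sim P_{u,\omega}$. We can simulate $n$ samples from $D$ using $n$ samples from each of $p^\pm$.

Here $r_v=\frac\rho2(p_v^+-p_v^-)$. If $p^+=p^-$, then $D$ is calibrated. If $\|p^+-p^-\|_1\ge1/2$, then (6) gives $\mathrm{smCE}(D)\ge\rho^2/(8q)$. A test that detects $\rho^2/(8q)=\Omega(\varepsilon_n)$ would thus contradict the quoted theorem. ∎

### C.2 Proof of Corollary 4.2

By Theorems 3.1, 3.4 and 4.1, it suffices to prove that, for $\phi(y)=e_y/\sqrt2$,
$$\tfrac12\,\mathrm{smCE}(D)\le\mathrm{dCE}(D)\le\sqrt{2k}\;\mathrm{smCE}(D).$$
For binary labels such an equivalence is due to Błasiok et al. (2023); see also Gopalan et al. (2026). Gopalan et al. (2024) relate the two quantities for $k$ classes. We include a short transport argument for completeness.

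If $(v,y)$ is calibrated and $w\in\mathrm{Lip}$, then $\mathbf E\langle w(v),v-\phi(y)\rangle=0$. Hence
$$\mathbf E\langle w(u),u-\phi(y)\rangle=\mathbf E\langle w(u)-w(v),u-\phi(y)\rangle+\mathbf E\langle w(v),u-v\rangle\le2\,\mathbf E\|u-v\| .$$
This proves the first inequality.

For the second, let $D'$ be the calibrated law with the same marginal on reports as $D$. Give $\mathcal R\times\mathcal Y$ the metric $\|u-v\|+\mathbb I[y\ne y']$, and let $f$ be $1$-Lipschitz for this metric. Let $w(u)$ be the orthogonal projection of $\sqrt2\,(f(u,1),\dots,f(u,k))$ onto the vectors with coordinate sum zero. Then $w$ is $\sqrt{2k}$-Lipschitz and has norm at most $\sqrt{2k}$, so
$$\mathbf E_Df-\mathbf E_{D'}f=\mathbf E_D\langle w(u),\phi(y)-u\rangle\le\sqrt{2k}\;\mathrm{smCE}(D).$$
By Kantorovich–Rubinstein duality, there is a coupling of $(u,y)\sim D$ and $(v,y')\sim D'$ with
$$\mathbf E\|u-v\|+\Pr[y\ne y']\le\sqrt{2k}\;\mathrm{smCE}(D).$$
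Let $v'=\mathbf E[\phi(y)\mid v]$. Then $(v',y)$ is calibrated. Since $v=\mathbf E[\phi(y')\mid v]$, we have $\mathbf E\|v'-v\|\le\Pr[y\ne y']$. The triangle inequality finishes the proof. ∎

### C.3 Proof of Theorem 4.3

Let $F=\sum_{i,l}K_{il}\langle\xi_i,\xi_l\rangle$. The assumptions on $K$ give $F\ge0$ and $|K_{il}|\le1$. Let $T$ be a threshold with $\Pr[F>T]\le1/4$ for every calibrated $D$.

*The threshold is large.* Choose outcomes $y^0,y^1$ with $\|\phi(y^0)-\phi(y^1)\|=1$. Let the outcome be uniform on these two, and let the report be the midpoint of their images. This predictor is calibrated, and $K$ is deterministic. Moreover $4F=\omega^\top K\omega$ for a uniform sign vector $\omega$. Thus
$$\mathbf E[4F]=n,\qquad\mathbf E[(4F)^2]=n^2+2\sum_{i\ne l}K_{il}^2\le3n^2 .$$
By the Paley–Zygmund inequality, $\Pr[4F>n/10]\ge0.81/3>1/4$. Hence $T>n/40$.

*Some miscalibrated predictor stays below it.* Let $q=\lceil n^{1/d}\rceil$ and $a=1/200$. For $\omega\in\{\pm1\}^{G_q}$, define $D_\omega$ as follows. With probability $1-a$, the outcome is $y^0$ and the report is $\phi(y^0)$, so the residual is zero. Otherwise the sample is *active*: its report $u$ is uniform on $G_q$, and $y\sim P_{u,\omega_u}$. By (6), for every $\omega$,
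$$\mathrm{smCE}(D_\omega)\ge\frac{a\rho^2}{2q}\ge\frac{\rho^2}{800}\,n^{-1/d}.$$

Draw $\omega$ uniformly, and then draw $n$ samples from $D_\omega$. Condition on the reports and on the set of active samples. These are independent of $\omega$, and they determine $K$. The conditional mean of $\langle\xi_i,\xi_l\rangle$ is zero unless both samples are active and $u_i=u_l$. In that case it has absolute value at most $1$. Counting the terms with $i=l$ and $i\ne l$ separately gives
$$\mathbf EF\le an+\frac{a^2n^2}{q^d}\le\frac n{100}.$$
So some fixed $\omega$ has $\mathbf E_{D_\omega}F\le n/100$. For this $\omega$, Markov's inequality gives $\Pr[F>T]\le2/5<3/4$. Hence $F$ does not detect $\rho^2n^{-1/d}/800$. ∎

## References

- J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran (2023). A unifying theory of distance from calibration. *STOC*.
- S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*. arXiv:1308.3946.
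- K. Do Ba, H. L. Nguyen, H. N. Nguyen and R. Rubinfeld (2011). Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems* 48(2). arXiv:0904.0292.
- A. Gokul, J. Hartline, L. Hu, J. Ullman and Y. Wu (2026). Truthful calibration measures for sequential prediction. arXiv:2608.21348.
- P. Gopalan, L. Hu and G. N. Rothblum (2024). On computationally efficient multi-class calibration. *COLT*. arXiv:2402.07821.
- P. Gopalan, M. P. Kim, M. Singhal and S. Zhao (2022). Low-degree multicalibration. *COLT*. arXiv:2203.01255.
- P. Gopalan, K. Stavropoulos, K. Talwar and P. Tankala (2026). The importance of being smoothly calibrated. arXiv:2603.16015.
- N. Haghtalab, M. Qiao, K. Yang and E. Zhao (2024). Truthfulness of calibration measures. *NeurIPS*.
- J. Hartline, L. Hu and Y. Wu (2025). A perfectly truthful calibration measure. arXiv:2508.13100.
- L. Hu, A. Jambulapati, K. Tian and C. Yang (2024). Testing calibration in nearly-linear time. arXiv:2402.13187.
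- S. Kakade and D. Foster (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences* 74(1).
- A. Kumar, P. Liang and T. Ma (2019). Verified uncertainty calibration. *NeurIPS*. arXiv:1909.10155.
- D. Lee, X. Huang, H. Hassani and E. Dobriban (2023). T-Cal: An optimal test for the calibration of predictive models. *JMLR*. arXiv:2203.01850.
- Y. Lu, Y. Wu, J. Hartline and L. Hu (2025). Truthful calibration errors for multi-class prediction. arXiv:2510.06388.
- M. Qiao and E. Zhao (2025). Truthfulness of decision-theoretic calibration measures. *COLT*.
- P. Valiant (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing* 40(6).
- D. Widmann, F. Lindsten and D. Zachariah (2019). Calibration tests in multi-class classification: A unifying framework. *NeurIPS*.
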